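\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Avg}{Avg}

\begin{document}
\title{Sparse decomposition of low rank matrices\\ under arbitrary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known polynomial-time methods for recovering a sparse decomposition from $Y=AX+E\in\R^{p\times n}$ need the noise $E$ to be small or to have a special distribution, usually Gaussian. We remove both requirements. Let $X$ be Bernoulli--Gaussian with any fixed sparsity level, or have other independent non-Gaussian entries, and let $E$ be \emph{any} matrix independent of $X$. For every fixed $\eta>0$, given polynomially many columns, our algorithm computes in polynomial time a list that contains every column of $A$ up to error $\eta\|Y\|_{\op}/\sqrt n$. The noise may therefore exceed the signal in operator norm by any constant factor. This range cannot be enlarged: a list is unavoidable, and its length must be superpolynomial once the factor is unbounded. When the $\ell_4$ criterion identifies $A$, the list can be pruned to the unique decomposition. The algorithm adds Gaussian noise to the data, learns to remove it, and reads the columns from the way the predicted error covariance responds to the added noise. The analysis turns Cram\'er's decomposition theorem into a statement about efficient algorithms.
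\end{abstract}

\section{Introduction}

Factoring a data matrix into a few directions and their sparse coefficients is a basic task in signal processing and statistics. Sparsity is what removes the ambiguity of a low rank factorization. Jin, Bing and Zhang \cite{JBZ} proved this algorithmically for $Y=AX$, where $A\in\R^{p\times r}$ has full column rank and $X\in\R^{r\times n}$ is Bernoulli--Gaussian. They showed that, after preconditioning, a column of $A$ can be found by maximizing $\|Y^Tq\|_4$ over the unit sphere. They ended by asking for a procedure that works in the model
\begin{equation}\label{model}
Y=AX+E
\end{equation}
when $E$ is moderate or large.

In this paper we answer that question with no model for $E$. We only ask that $E$ be independent of $X$. It may be heavy tailed, have dependent entries, depend on $A$, and be larger than $AX$. Such noise can contain sparse factors of its own, which no method can tell from the true ones. The appropriate goal is thus a short \emph{list} that contains the columns of $A$.

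Scale the entries of $X$ to unit variance. Our main result, Theorem \ref{thm:main}, states that for every fixed $\eta>0$ and $n\ge p^{C}$, one can compute in polynomial time a list of at most $p^C$ pairs $(\hat a,\hat x)$ such that, for each $i\le r$, some pair satisfies
\begin{equation}\label{goal}
\|\hat a-a_i\|_2\le\eta\,\frac{\|Y\|_{\op}}{\sqrt n},\qquad
\|\hat x-\Pi x_i\|_2\le\eta\sqrt n .
\end{equation}
Here $a_i$ is the $i$th column of $A$, $x_i\in\R^n$ is the $i$th row of $X$, and $\Pi$ projects onto the row space of $Y$. The vector $\Pi x_i$ is the best approximation of $x_i$ by any linear filter applied to $Y$. The exponent $C$ depends only on $\eta$ and the law of the entries of $X$. Theorem \ref{thm:lower} shows that it must grow as $\eta\to0$.

To see the difficulty, consider one column $y=xa+e$ of a rank one model. If $e$ is Gaussian, the higher cumulant tensors of $y$ are multiples of $a^{\otimes j}$ and reveal $a$. A general $e$ can cancel these cumulants along $a$ and create large ones along exponentially many other directions. Finding a direction with a large fourth moment is itself hard in the worst case, under the small-set expansion hypothesis \cite{BBH}.

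Our approach is to condition on a very noisy copy of $y$. The copy says almost nothing about the scalar $x$. By Cram\'er's theorem, the conditional law of $a^Ty$ is then still non-Gaussian, so its variance must react when more is observed along $a$. On the other hand, the copy says enough about $e$ to make the conditional covariance bounded in mean square. A bounded matrix can react in this way along only polynomially many well separated directions, and a random contraction finds them.

The conditional law cannot be computed from polynomially many samples. The main work is to show that the argument survives when it is replaced by \emph{calibrated} predictions of its first two moments, which can be learned.

Section \ref{sec:form} describes the procedure. Section \ref{sec:theory} gives the guarantee for one direction and the lower bound. Section \ref{sec:alg} gives the complete algorithm and a condition for unique recovery. The proofs are in the Appendix.

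\paragraph{Notations}
We write $\|\cdot\|_q$ for the $\ell_q$ norm of a vector and $\|\cdot\|_{L^q}$ for the norm of a random variable. The symbols $\|M\|_{\op}$, $\|M\|_F$ and $M^+$ denote the operator norm, Frobenius norm and pseudoinverse. The projection onto a subspace $V$ is $P_V$. The Prokhorov distance $d_P$ metrizes weak convergence and is at most the total variation distance. Point masses count as Gaussian laws. Running times count real arithmetic operations, with Gaussian sampling and eigendecompositions allowed.

\subsection{Related work}

\paragraph{Dictionary learning and factor analysis}
The guarantees in \cite{SWW,SQW,JBZ} concern noiseless data. Zhai et al.\ \cite{ZMZM} study the $\ell_4$ criterion under specific random models of noise and corruption. The closest treatment of \eqref{model} is by Bing, He, Jin and Zhang \cite{BHJZ}. They obtain minimax rates for Gaussian or sub-Gaussian noise whose covariance is small relative to the signal or has an estimable structure. Sum-of-squares methods \cite{BKS15,MSS} tolerate errors in the moment tensor that are certifiably small.

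\paragraph{Noisy independent component analysis}
Gaussian noise of unknown covariance can be removed with cumulants or characteristic functions \cite{AGMS,BRV,GVX}. A small fraction of outliers is handled in \cite{KSS}. Vempala and Xiao \cite{VX} separate independent components that lie in complementary subspaces, whereas our noise also acts along $a$. We know of no earlier polynomial-time guarantee for large noise of unknown law, even with sub-Gaussian tails.

\paragraph{Planted sparse vectors}
The exact and near-exact recovery results of \cite{BKS14,QSW,HSSS} plant a sparse vector in a random subspace, or in one with a certificate of bounded fourth moments. Theorem \ref{thm:main} treats a random sparse vector in an arbitrary subspace.

\paragraph{List decoding}
One may view the columns in which a factor is active as a cluster of weight about $\theta$, the sparsity level. List-decodable mean estimation \cite{CSV} locates such a cluster up to $\theta^{-1/2}$ times the noise level. This is useless once the noise is as large as the signal. For sub-Gaussian noise the error is smaller \cite{DHPT}, but the noise must still be below the size of the nonzero coefficients.

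\paragraph{Tools}
Our observation process is Eldan's stochastic localization \cite{Eldan}, in the form given in \cite{EM}. For exact conditional expectations, Lemma \ref{lem:bounded} is its standard covariance bound. Lemma \ref{lem:calib} is the boosting argument of multicalibration \cite{HKRR,JLPRV,GKSZ}. The induction in Lemma \ref{lem:response} is in the spirit of Norris's lemma \cite{Norris}, and the random contraction in Lemma \ref{lem:round} follows \cite{MSS}. Our contribution is to show that calibrated predictors can replace the exact localization process, and that they must expose every non-Gaussian factor.

\section{Formulation and Assumptions}\label{sec:form}

\subsection{Assumptions}

Fix $\delta\in(0,1)$. Call a real random variable \emph{$\delta$-non-Gaussian} if its law is at Prokhorov distance at least $\delta$ from every Gaussian law.

\begin{assumption}\label{ass:X}
The entries of $X$ are independent, and identically distributed within each row. They are $\delta$-non-Gaussian, with mean $0$, variance $1$ and fourth moment at most $1/\delta$.
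\end{assumption}

The Bernoulli--Gaussian law $\mathrm{BG}(\theta)$ equals $N(0,1/\theta)$ with probability $\theta$ and zero otherwise. It satisfies Assumption \ref{ass:X} for every $\theta\in(0,1)$, with $\delta$ depending on $\theta$. The algorithm needs only $\delta$ and not the laws.

\begin{assumption}\label{ass:E}
The matrix $A\in\R^{p\times r}$ is deterministic, with $r\le p$ and $p\ge2$. The matrix $E$ is independent of $X$.
\end{assumption}

There is no condition on the singular values of $A$ or on the size of $E$. Further factors that violate Assumption \ref{ass:X} can be absorbed into $E$, provided that they are independent of $X$. Independence cannot simply be dropped, as $E=-AX$ shows.

\subsection{Recovery of one direction}\label{sec:one}

We first suppose that we can draw independent copies of a vector in $\R^d$, $d\ge2$, of the form
\begin{equation}\label{single}
y=\rho\,x\,a+e,\qquad \|a\|_2=1,\qquad \rho_0\le\rho\le2,\qquad \E\, yy^T\preceq4I .
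\end{equation}
Here $x$ is $\delta$-non-Gaussian with $\E x^2\le1$, and $e$ is independent of $x$. The procedure has two constant parameters, a number $\tau\in(0,1]$ and an integer $k\ge200$. Put
\[
R=2k\sqrt d,\qquad J=\lceil R^8\rceil,\qquad h=\tau/J,\qquad \eps=J^{-k},\qquad \cT=\{\tau,\tau+h,\dots,2\tau\}.
\]
Let $\bar y=y\,\mathbf 1\{\|y\|_2\le R\}$. Then $\E\,\bar y\bar y^T\preceq4I$ and $\P(\|y\|_2>R)\le k^{-2}$.

\paragraph{Learning to denoise}
Using a standard Brownian motion $W$ in $\R^d$ that we simulate ourselves, we form the observations
\[
\xi_t=t\bar y+W_t,\qquad t\in\cT .
\]
A \emph{predictor} at time $t$ is a function $F_t=(m_t,S_t)$ of $(\xi_u)_{u\le t}$ with values in the convex set
\[
\mathcal K=\{(m,S):\ \|m\|_2\le R,\ S=S^T,\ \|S\|_F\le R^2\}.
\]
Its target is $F^\star=(\bar y,\bar y\bar y^T)\in\mathcal K$. We regard both as vectors. The \emph{features at time $t$} are the coordinates of $(\xi_u,m_u,S_u)_{u\le t}$. Let $\phi_t$ be the vector of all monomials of degree at most $k$ in these features. We call the predictors \emph{calibrated} if
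\begin{equation}\label{calib}
\big\|\E\,(F^\star-F_t)\,\phi_t^T\big\|_F\le\eps\qquad\text{for all }t\in\cT .
\end{equation}
Note that $\phi_t$ involves $F_t$ itself. Expectations are over a fresh pair $(y,W)$, with the predictors held fixed. The predicted error covariance is
\[
C_t=S_t-m_tm_t^T .
\]

\paragraph{Reading off a direction}
For $t<t'$ in $\cT$, the \emph{response} of $C_{t'}$ to the added noise consists of the symmetric matrices
\begin{equation}\label{resp}
T_l=\E\Big[\,C_{t'}\,\frac{(W_{t'}-W_t)_l}{\sqrt{t'-t}}\ \Big|\ y,(W_u)_{u\le t}\Big],\qquad l=1,\dots,d .
\end{equation}
For any such family we write $T[g]=\sum_lg_lT_l$. One \emph{trial} consists of three steps.
\begin{enumerate}
\item Choose $t<t'$ in $\cT$ uniformly, and draw $y$ and the path up to time $t$. Estimate \eqref{resp} by the average $\hat T$ over $J^2$ simulated continuations.
\item Let $P$ project onto the eigenvectors of $\sum_l\hat T_l^2$ with eigenvalue at most $k^{12}$. Set $T'_l=P\hat T_lP$.
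\item Draw $g\sim N(0,I_d)$, and let $u$ be a unit eigenvector of $T'[g]$ whose eigenvalue has the largest modulus. Let $w=(u^TT'_lu)_{l\le d}$, and return $w/\|w\|_2$ if $w\neq0$.
\end{enumerate}

\subsection{Preconditioning}\label{sec:pre}

To pass from \eqref{model} to \eqref{single}, let the rows of $\bar Y$ be any orthogonal basis of the row space of $Y$, scaled so that $\bar Y\bar Y^T=nI$. Take $d=64p$, draw $G\in\R^{d\times\operatorname{rank}(Y)}$ with independent $N(0,1/d)$ entries, and set
\begin{equation}\label{pre}
\tilde Y=G\bar Y .
\end{equation}
The matrix $G$ hides the slight dependence of the whitening on $X$. Uniformly drawn columns of $\tilde Y$ serve as the copies of $y$.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Theoretical guarantees for one direction}

\begin{theorem}\label{thm:weak}
For all $\delta,\rho_0\in(0,1)$ there are $\tau$, $k$ and $C$ such that the following holds under \eqref{single}. For every $\beta\in(0,1)$, using at most $(d/\beta)^C$ samples and operations, the procedure of Section \ref{sec:one} with repeated trials produces a list of unit vectors. With probability at least $1-\beta$, one of them satisfies $|v^Ta|\ge k^{-8}$.
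\end{theorem}

The theorem follows from four lemmas. The first says that calibration is cheap.

\begin{lemma}\label{lem:calib}
Calibrated predictors can be constructed with probability at least $1-\beta/2$, and then evaluated, using $(d/\beta)^{C(k)}$ samples and operations.
\end{lemma}

Calibrated predictors may be far from the true conditional moments. They nevertheless obey the same dimension-free bound. The reason is that a large predicted covariance forces the prediction error to fall at the next step.

\begin{lemma}\label{lem:bounded}
For calibrated predictors and every unit vector $a$,
\[
\sum_{t\in\cT,\ t<2\tau}h\,\E\|C_ta\|_2^2\le5 .
\]
\end{lemma}

The next lemma is the central step. It is the only one that uses the independence and non-Gaussianity of $x$.

\begin{lemma}\label{lem:response}
There are $\tau$ and $k\ge200$, depending only on $\delta$ and $\rho_0$, with the following property. Under \eqref{single}, for any calibrated predictors there are $t<t'$ in $\cT$ such that
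\begin{equation}\label{pair}
\E\|C_{t'}a\|_2^2\le k\qquad\text{and}\qquad \E\,\big|a^TT[a]\,a\big|\ge1/k .
\end{equation}
\end{lemma}

In outline, if the covariance does not respond along $a$, then the prediction error along $a$ has no conditional third moment. This propagates to all higher orders and makes the error conditionally Gaussian. For small $\tau$, however, the error nearly contains $\rho x$ as an independent summand, which contradicts Cram\'er's theorem.

\begin{lemma}\label{lem:round}
If some pair $t<t'$ satisfies \eqref{pair}, then one trial returns a vector with $|v^Ta|\ge k^{-8}$ with probability at least $d^{-C'(k)}$.
\end{lemma}

Theorem \ref{thm:weak} follows by running $\lceil d^{C'(k)}\log(2/\beta)\rceil$ independent trials.

\subsection{Necessity of the list and of a bounded noise level}

\begin{theorem}\label{thm:lower}
Let $x\sim\mathrm{BG}(\theta)$ with $\theta\le1/5$, and let $1\le s\le p$ be an integer. Let $\mathcal A_s$ be the set of unit vectors in $\R^p$ with $s$ entries equal to $s^{-1/2}$. For each $a\in\mathcal A_s$ there is a noise vector $e$, independent of $x$ and with $\E\,ee^T\preceq(2s/\theta)I$, such that the law of $xa+e$ does not depend on $a$.

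Consequently, suppose that for every $a\in\mathcal A_s$ a procedure outputs at most $L$ vectors, one of which is within $1/2$ of $a$ with probability at least $1/2$. Then $L\ge\frac12(p/4s)^{s/2}$, whatever its sample size and running time.
\end{theorem}

Noise that is $K$ times the signal thus forces lists of length $p^{\Omega(\theta K^2)}$ for large fixed $K$. No polynomial bound is possible if $K\to\infty$ with $p$, however slowly.

\section{Complete Algorithm and Provable Recovery}\label{sec:alg}

\subsection{Recovering all columns}

Theorem \ref{thm:weak} gives only a constant correlation. We amplify it by deflation. Projecting out a guessed direction preserves the form \eqref{single}, and the theorem holds for arbitrarily small $\rho_0$. We can therefore continue until almost nothing of the column is left.

\medskip
\noindent\textbf{Algorithm 1} (input: $Y$, $\delta$, $\eta$).
\begin{enumerate}
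\item Take $\tau,k$ from Theorem \ref{thm:weak} with $\rho_0=\eta/8$. Set $D=\lceil2k^{16}\log(16/\eta)\rceil$ and $\beta=1/(4Dp^2)$. Form $\tilde Y$ by \eqref{pre}.
\item Grow a tree of subspaces of $\R^d$ of depth $D$, with root $\{0\}$. At a node $V$, run the procedure of Theorem \ref{thm:weak} on freshly drawn columns of $(I-P_V)\tilde Y$. Create a child $V+\operatorname{span}(v)$ for each listed $v$.
\item For each node $V$, and each $\hat b$ in an $\eta/8$-net of the ball of radius $2$ in $V$, output $\hat x=n\tilde Y^+\hat b$ and $\hat a=Y\hat x/n$.
\end{enumerate}

\begin{theorem}[Main theorem]\label{thm:main}
For all $\delta,\eta\in(0,1)$ there is $C=C(\delta,\eta)$ such that the following holds under Assumptions \ref{ass:X} and \ref{ass:E}. If $n\ge p^C$, then Algorithm 1 uses at most $np^C$ operations and outputs at most $p^C$ pairs. With probability at least $1-1/p$, for every $i\le r$ one of these pairs satisfies \eqref{goal}.
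\end{theorem}

\begin{remark}[Large noise]
If $\|A\|_{\op}\le1$ and $\|E\|_{\op}\le K\sqrt n$, then $\|Y\|_{\op}\le(K+2)\sqrt n$ with high probability. The columns are thus listed to any fixed accuracy for any fixed $K$. Together with Theorem \ref{thm:lower}, this determines the tolerable noise for every fixed $\theta\le1/5$: polynomial-time list recovery is possible if and only if $K=O(1)$.
\end{remark}

\begin{remark}[Arbitrary subspaces]
Let $r=1$, let $A$ be the first standard basis vector, and let the first row of $E$ be zero. The row space of $Y$ is then $\operatorname{span}(x_1)+V$ for an arbitrary subspace $V$ of dimension less than $p$, and $\Pi x_1=x_1$. The vectors $\hat x$ are computed from this row space alone, and one of them is within $\eta\sqrt n$ of $x_1$.
\end{remark}

\subsection{From the list to a unique decomposition}

A criterion that is hard to optimize over the sphere is easy to optimize over a list. We illustrate this with the criterion of \cite{JBZ}.

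\begin{corollary}\label{cor:unique}
Under Assumption \ref{ass:E}, let $A^TA=I_r$ and let $X$ have independent $\mathrm{BG}(\theta)$ entries with $\theta\le1/2$. Suppose that, for some $0<\nu\le10^{-3}$,
\begin{equation}\label{l4}
\|E^Tq\|_4\le\nu\,(3n/\theta)^{1/4}\qquad\text{for all unit vectors }q .
\end{equation}
If $n\ge p^{C(\theta,\nu)}$, a polynomial-time algorithm returns, with probability at least $1-3/(2p)$, exactly $r$ vectors that match the columns of $A$ to within $9\sqrt\nu$ each, up to a signed permutation.
\end{corollary}

Condition \eqref{l4} allows $\|E\|_{\op}/\|AX\|_{\op}$ to be of order $\nu\theta^{-1/4}$, which is large for sparse $X$. It need not be certifiable, and the $\ell_4$ objective may have spurious local maxima.

\section{Conclusion and Future Work}

We have shown that independent noise of arbitrary structure cannot hide a sparse factor from a polynomial-time algorithm, as long as it exceeds the signal by only a constant factor.

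The result concerns polynomial-time solvability, and we do not claim that Algorithm 1 is practical. The constants $\tau$ and $k$ come from compactness arguments, so we have no explicit bound on $C(\delta,\eta)$. For fixed $\theta\le1/5$, Theorem \ref{thm:lower} suggests $\eta^{-2}$ as the order to aim for. Our exponent also depends on $\theta$, so the regime in which $\theta\to0$ with $p$ remains open.

\appendices

\section{Main proofs}

Write $Z_t=\bar y-m_t$ for the prediction error. For a polynomial $\psi$ in the features at time $t$, let $|\psi|$ be the sum of the absolute values of its coefficients. Since
\[
Z_tZ_t^T-C_t=(\bar y\bar y^T-S_t)-Z_tm_t^T-m_tZ_t^T,
\]
condition \eqref{calib} implies, whenever $\deg\psi<k$,
\begin{equation}\label{tests}
\big|\E\,(Z_t)_i\,\psi\big|\le\eps|\psi|,\qquad
\big|\E\,(Z_tZ_t^T-C_t)_{ij}\,\psi\big|\le3\eps|\psi| .
\end{equation}
Given a unit vector $a$, put $z_t=a^TZ_t$ and $c_t=a^TC_ta$. Taking $\psi=a^Tm_t$ gives
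\begin{equation}\label{var}
\E z_t^2=\E(a^T\bar y)^2-\E(a^Tm_t)^2-2\,\E\, z_t\,a^Tm_t\le4+2d\eps .
\end{equation}

\subsection{Proof of Lemma \ref{lem:calib}}

\begin{proof}
There are at most $3d^2(J+1)$ features, and each has $L^{2k}$ norm at most $R^2$. Hence, for any predictors,
\[
\E\|\phi_t\|_2^2\le Q:=\big(4d^2(J+1)R^4\big)^k .
\]
We treat the times in increasing order and leave earlier predictors unchanged. Start with $F_t=0$. In each round, use fresh samples to estimate $\Gamma=\E(F^\star-F_t)\phi_t^T$ by $\hat\Gamma$, with Frobenius error at most $\eps/4$. If $\|\hat\Gamma\|_F\le\eps/2$, then \eqref{calib} holds at $t$ and we stop. Otherwise replace $F_t$ by the Euclidean projection onto $\mathcal K$ of $F_t+\hat\Gamma\phi_t/(2Q)$.

Projection does not increase the distance to $F^\star\in\mathcal K$. An update therefore lowers $\E\|F^\star-F_t\|_2^2$ by at least
\[
\frac{\langle\hat\Gamma,\Gamma\rangle}{Q}-\frac{\|\hat\Gamma\|_F^2}{4Q}
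\ge\frac{\|\hat\Gamma\|_F^2}{4Q}\ge\frac{\eps^2}{16Q},
\]
where we used $\langle\hat\Gamma,\Gamma\rangle\ge\|\hat\Gamma\|_F^2/2$. The initial value is at most $2R^4$. So there are at most $32QR^4/\eps^2$ updates per time, and we abort if this number is exceeded.

The matrix being averaged has second moment at most $8R^4Q$. By Chebyshev's inequality and a union bound, $(d/\beta)^{C(k)}$ samples make all estimates accurate with probability at least $1-\beta/2$. To evaluate the predictors on a path, we apply the stored updates in order, each one once. The cost is additive over the updates and hence polynomial.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bounded}}

\begin{proof}
Fix $t<2\tau$, and put
\[
\mu=z_t-z_{t+h}=a^T(m_{t+h}-m_t),\qquad
V=a^TC_t(\xi_{t+h}-\xi_t-hm_t)=a^TC_t(hZ_t+W_{t+h}-W_t).
\]
Both are polynomials of degree at most $3$ in the features at time $t+h$, with $|\mu|\le2\sqrt d$ and $|V|\le6d^{3/2}$. By \eqref{tests},
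\[
|\E z_{t+h}\mu|\le2d\eps,\qquad |\E z_{t+h}V|\le6d^2\eps,\qquad
\big|\E\,z_tZ_t^TC_ta-\E\|C_ta\|_2^2\big|\le6d^2\eps .
\]
The increment $W_{t+h}-W_t$ is independent of $(Z_t,C_t)$. Using also $\|C_t\|_{\op}\le2R^2$ and $\|Z_t\|_2\le2R$, we obtain
\[
\E\mu V\ge h\,\E\|C_ta\|_2^2-12d^2\eps,\qquad
\E V^2\le h\,\E\|C_ta\|_2^2+16h^2R^6 .
\]
Since $\mu^2\ge2\mu V-V^2$,
\[
\E z_t^2-\E z_{t+h}^2=\E\mu^2+2\,\E z_{t+h}\mu\ge h\,\E\|C_ta\|_2^2-16h^2R^6-28d^2\eps .
\]
Sum over the $J$ values of $t$ and use \eqref{var}. The total error $16R^6/J+28Jd^2\eps+2d\eps$ is less than $1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:response}}

\begin{proof}
Let $\cF$, $\cN$ and $\delta_0$ be as in Lemma \ref{lem:cramer}. Fix $\tau\in(0,1]$ with $\sqrt{2\tau}<\delta_0$. Suppose that the claim fails for every $k\ge200$, and choose a counterexample for each $k$. The dimension, the law \eqref{single} and the predictors may all depend on $k$. We project onto $a$ and let $k\to\infty$.

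\medskip\noindent\emph{Step 1: the error nearly contains $\rho x$ as an independent summand.}
Apply the same predictors to the path $\xi^0_u=ue+W_u$, obtaining $m^0_t$ and $C^0_t$. Set $w=a^T(e-m_t^0)$ and $c'=a^TC_t^0a$. The pair $(w,c')$ is independent of $x$, so the law of $(\rho x+w,c')$ belongs to $\cF$.

Condition on $(x,e)$ with $\|y\|_2\le R$. The paths $\xi$ and $\xi^0$ then differ by the drift $\rho xa$ up to time $2\tau$. Their relative entropy is $\rho^2x^2\tau$, so by Pinsker's inequality their total variation distance is at most $|x|\sqrt{2\tau}$. The pairs $(z_t,c_t)$ and $(\rho x+w,c')$ are the same function of $(x,e,\xi)$ and $(x,e,\xi^0)$, respectively. Hence
\begin{equation}\label{near}
d_P\big(\mathrm{Law}(z_t,c_t),\cF\big)\le\sqrt{2\tau}+k^{-2}\qquad\text{for all }t\in\cT .
\end{equation}

\medskip\noindent\emph{Step 2: moment bounds.}
Let $B_t=a^TW_t$ and
\[
s_t=a^T(\xi_t-tm_t)=B_t+tz_t .
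\]
Call the variables $s_u$, $c_u$ and $z_u-z_{u'}$, for $u,u'\le t$, the \emph{generators at time $t$}. Each is a polynomial in the features at time $t$, with degree at most $2$ and $|\cdot|\le3d$. As $\eps(3d)^k\to0$, \eqref{tests} gives
\begin{equation}\label{asym}
\E z_t\psi\to0,\qquad \E(z_t^2-c_t)\psi\to0
\end{equation}
for every fixed polynomial $\psi$ in generators at time $t$, uniformly in the times involved.

In particular, for each integer $j\ge1$,
\[
\E s_t^{2j}=\E B_ts_t^{2j-1}+o(1),\qquad \E c_t^{2j}=\E z_t^2c_t^{2j-1}+o(1).
\]
H\"older's inequality and $z_t=(s_t-B_t)/t$ now yield
\begin{equation}\label{mom}
\limsup_k\max_t\|z_t\|_{L^{2j}}\le4\sqrt{j/\tau},\qquad
\limsup_k\max_t\|c_t\|_{L^{2j}}\le32j/\tau .
\end{equation}
These bounds hold however heavy the tails of $e$ are.

\medskip\noindent\emph{Step 3: the limit.}
Call $t\in\cT$ \emph{good} if $\E\|C_ta\|_2^2\le k$. By Lemma \ref{lem:bounded}, at most $5/(kh)+1$ times are not good. Let $\mathcal D$ consist of the numbers $\tau(1+q)$, with $q\in[0,1]$ a dyadic rational. For each $t\in\mathcal D$ we can choose good times $t^{(k)}\to t$.

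By \eqref{mom} and a diagonal argument, along a subsequence the variables $(z_{t^{(k)}},c_{t^{(k)}},B_{t^{(k)}})_{t\in\mathcal D}$ converge in finite-dimensional distributions, together with all joint moments. \emph{From now on, $(z_t,c_t,B_t)_{t\in\mathcal D}$ denotes the limit}, and $s_t=B_t+tz_t$. Let $\cG_t$ be the $\sigma$-field of the limiting generators at time $t$.

For $t<t'$, the increment $B_{t'}-B_t$ is $N(0,t'-t)$ and is independent of $(z_u,c_u,B_u)_{u\le t}$. By \eqref{mom}, every generator has a finite exponential moment. Lemma \ref{lem:dense} and \eqref{asym} therefore give
\begin{equation}\label{exact}
\E[z_t\mid\cG_t]=0,\qquad\E[z_t^2\mid\cG_t]=c_t .
\end{equation}
In particular $c_t\ge0$, and $\E c_t\le4$ by \eqref{var}.

In the $k$th counterexample, every pair of good times has $\E|a^TT[a]a|<1/k$. Let $\psi$ be a bounded continuous function of finitely many generators at the earlier time $t$. It is a function of $y$ and the path up to $t$, so \eqref{resp} gives $|\E\,c_{t'}(B_{t'}-B_t)\psi|\le\sup|\psi|/k$ before the limit. In the limit,
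\begin{equation}\label{noresp}
\E\big[c_{t'}(B_{t'}-B_t)\mid\cG_t\big]=0\qquad\text{for all }t<t'\text{ in }\mathcal D .
\end{equation}

\medskip\noindent\emph{Step 4: increments are small on average.}
For a bounded function $f$ on $\mathcal D$, define the subadditive functional
\[
\Avg f=\limsup_{N\to\infty}2^{-N}\sum_{l=0}^{2^N-1}f\big(\tau(1+l2^{-N})\big).
\]
Fix a lag $\Delta=\tau2^{-M}$. For $t\le2\tau-\Delta$, put $t'=t+\Delta$ and
\[
\mu=z_t-z_{t'},\qquad\gamma=c_t-c_{t'},\qquad U=\Delta z_t+B_{t'}-B_t=s_{t'}-s_t+t'\mu .
\]
These three variables are $\cG_{t'}$-measurable, and $\|U\|_{L^q}=O(\sqrt\Delta)$ for each $q$. Functions of $t$ that involve them are set to zero for $t>2\tau-\Delta$. Below, implied constants do not depend on $t$ or $\Delta$.

Expanding $z_t^2=(z_{t'}+\mu)^2$ and using \eqref{exact} at both times gives $\E[\gamma\mid\cG_t]=\E[\mu^2\mid\cG_t]$. Therefore
\[
\E\mu^2=\E c_t-\E c_{t'},\qquad
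\E\gamma^2=\E c_{t'}^2-\E c_t^2+2\,\E c_t\mu^2 .
\]
The differences telescope, so their averages are $O(\Delta)$. For the last term use $c_t\le\Delta^{-1/8}+\Delta c_t^9$. We obtain
\begin{equation}\label{qv}
\Avg\,\E(\mu^2+\gamma^2)=O(\Delta^{7/8}).
\end{equation}

\medskip\noindent\emph{Step 5: all conditional moments are Gaussian.}
Define Hermite polynomials with a variance parameter by
\[
\sum_{j\ge0}H_j(z;c)\,\frac{\lambda^j}{j!}=e^{\lambda z-\lambda^2c/2}.
\]
They satisfy
\[
zH_j=H_{j+1}+jcH_{j-1},\qquad
H_j(z+z';c+c')=\sum_{i=0}^j\binom ji H_i(z;c)H_{j-i}(z';c').
\]
Let $\kappa_j(t)=\E[H_j(z_t;c_t)\mid\cG_t]$. We claim that
\begin{equation}\label{claim}
\Avg\|\kappa_j\|_{L^2}=0\qquad\text{for all }j\ge1 .
\end{equation}
By \eqref{exact}, $\kappa_1=\kappa_2=0$. Assume that \eqref{claim} holds for $1,\dots,j$, where $j\ge2$.

We compute $\E[H_j(z_t;c_t)U\mid\cG_t]$ in two ways. The first uses the independence of $B_{t'}-B_t$ and the recurrence. The second uses the addition formula with $z_t=z_{t'}+\mu$ and $c_t=c_{t'}+\gamma$, and conditions on $\cG_{t'}$ first. The result is
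\begin{equation}\label{key}
\Delta\big(\kappa_{j+1}(t)+jc_t\kappa_{j-1}(t)\big)
=\E[H_j(\mu;\gamma)U\mid\cG_t]
+\sum_{i=1}^j\binom ji\E\big[\kappa_i(t')H_{j-i}(\mu;\gamma)U\mid\cG_t\big].
\end{equation}
By the Cauchy--Schwarz inequality and the induction hypothesis, the $L^1$ norms of $c_t\kappa_{j-1}(t)$ and of the final sum have average zero.

Consider the first term on the right. Every monomial of $H_j(\mu;\gamma)$ has degree at least two in $(\mu,\gamma)$, except the monomial $-\gamma$ when $j=2$. For that monomial, \eqref{noresp} gives
\[
\E[\gamma U\mid\cG_t]=\Delta\,\E[\gamma z_t\mid\cG_t],
\]
whose $L^1$ norm has average $O(\Delta^{1+7/16})$ by \eqref{qv}.

The other monomials sum in absolute value to at most $(\mu^2+\gamma^2)\Psi$, where $\Psi$ is a constant times $(1+|\mu|+|\gamma|)^j$. We have $\Psi|U|\le\Delta^{1/4}+\Delta^{-1}(\Psi|U|)^5$. So \eqref{qv} and H\"older's inequality give
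\[
\Avg\,\E(\mu^2+\gamma^2)\Psi|U|=O(\Delta^{9/8})+O(\Delta^{3/2}).
\]

Now divide \eqref{key} by $\Delta$. The times $t>2\tau-\Delta$ contribute $O(\Delta)$ to the average of $\|\kappa_{j+1}\|_{L^1}$, so this average is $O(\Delta^{1/8})$. Since $\Delta$ can be arbitrarily small, it is zero. Finally, $\|\kappa\|_{L^2}\le\|\kappa\|_{L^1}^{1/3}\|\kappa\|_{L^4}^{2/3}$ and the $L^4$ norms are bounded. This proves \eqref{claim} for $j+1$.

\medskip\noindent\emph{Step 6: contradiction.}
By \eqref{claim}, there are $t_l\in\mathcal D$ with $\sum_{j=1}^{l}\|\kappa_j(t_l)\|_{L^2}\le1/l$. Along a subsequence, $(z_{t_l},c_{t_l})$ converges in law to a pair $(z,c)$ with $c\ge0$ and $\E c\le4$. The moment bounds show that $\E H_j(z;c)f(c)=0$ for all $j\ge1$ and all bounded continuous $f$.

Thus, given $c$, the variable $z$ has the moments of $N(0,c)$. A Gaussian law is determined by its moments, so $\mathrm{Law}(z,c)\in\cN$. The distance to $\cF$ is continuous under weak convergence, so \eqref{near} places this law within $\sqrt{2\tau}<\delta_0$ of $\cF$. This contradicts Lemma \ref{lem:cramer}.
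\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}

\begin{proof}
The trial selects a pair satisfying \eqref{pair} with probability at least $J^{-2}$. We condition on this event.

\medskip\noindent\emph{The estimated response.}
The coordinates of $(W_{t'}-W_t)/\sqrt{t'-t}$ are orthonormal under the conditional law in \eqref{resp}. Bessel's inequality gives
\[
\E\,(a^TT[a]a)^2\le\E\sum_l\|T_la\|_2^2\le\E\|C_{t'}a\|_2^2\le k .
\]
By the Paley--Zygmund inequality, $|a^TT[a]a|\ge1/(2k)$ with probability at least $1/(4k^3)$. By Markov's inequality, $\sum_l\|T_la\|_2^2>8k^4$ with probability at most $1/(8k^3)$. Also $\E\sum_l\|\hat T_l-T_l\|_F^2\le4R^4d/J^2$, so this sum exceeds $(8k)^{-2}$ with probability at most $1/(16k^3)$.

Put $N=\sum_l\hat T_l^2$. With probability at least $1/(16k^3)$, we therefore have
\[
|a^T\hat T[a]a|\ge\frac3{8k},\qquad a^TNa\le9k^4 .
\]

\medskip\noindent\emph{The truncation.}
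For every $q$, we have $\|\hat T[a]q\|_2^2\le q^TNq$. Moreover, $\|a-Pa\|_2^2\le k^{-12}a^TNa$ and $(Pa)^TN(Pa)\le a^TNa$. Hence
\[
|a^T\hat T[a]a-a^TT'[a]a|\le\|a-Pa\|_2\big(\|\hat T[a]a\|_2+\|\hat T[a]Pa\|_2\big)\le\frac{18}{k^2}\le\frac1{8k}.
\]
It follows that $\|T'[a]\|_{\op}\ge1/(4k)$, while $\sum_l(T'_l)^2\preceq PNP\preceq k^{12}I$.

\medskip\noindent\emph{The contraction.}
Write $g=g_0a+g_\perp$ with $g_\perp\perp a$. The matrix $T'[g_\perp]$ is a Gaussian series with variance $\sum_l(T_l')^2-T'[a]^2\preceq k^{12}I$. By Lemma \ref{lem:gauss}(i), with probability at least $1/2$,
\[
\|T'[g_\perp]\|_{\op}\le\Lambda:=k^6\sqrt{2\log(4d)} .
\]
Independently, $g_0\ge16k\Lambda$ with probability at least $d^{-O(k^{14})}$. On these two events, since $w^Ta=u^TT'[a]u$,
\[
g_0|w^Ta|+\Lambda\ge|u^TT'[g]u|=\|T'[g]\|_{\op}\ge\frac{g_0}{4k}-\Lambda .
\]
Thus $|w^Ta|\ge1/(8k)$. Also $\|w\|_2^2\le\sum_l\|T'_lu\|_2^2\le k^{12}$. The returned vector therefore has $|v^Ta|\ge1/(8k^7)\ge k^{-8}$. The product of all the probabilities above is at least $d^{-C'(k)}$.
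\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $f$ be the density on $\R^p$ proportional to $\exp(-\sqrt{\theta/s}\,\|y\|_1)$. Its second moment matrix is $(2s/\theta)I$. For $a\in\mathcal A_s$, let $N_a$ denote convolution with the law of $ga/\sqrt\theta$, where $g\sim N(0,1)$. Since $\|a\|_1=\sqrt s$,
\[
N_af\le(\E e^{|g|})f\le4f .
\]
Put $\theta'=\theta/(1-\theta)\le1/4$. The series
\[
f_a=\frac1{1-\theta}\sum_{j\ge0}(\theta'N_a)^{2j}\,(f-\theta'N_af)
\]
converges in $L^1$ and has nonnegative terms. It satisfies $(1-\theta)f_a+\theta N_af_a=f$, and integrating shows that $f_a$ is a probability density. If $e$ has density $f_a$, then $xa+e$ has density $f$ and $\E\,ee^T=(2s/\theta)I-aa^T$.

Now choose $a$ uniformly from $\mathcal A_s$. The output of the procedure is independent of $a$. If one vector is within $1/2$ of two elements of $\mathcal A_s$, their supports share at least $s/2$ points. A uniform support shares this many points with a given one with probability at most $2^s(s/p)^{s/2}$. The average success probability is therefore at most $L(4s/p)^{s/2}$.
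\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We condition on $E$. The tree has constant depth and polynomial branching, and its subspaces have dimension at most $D$. This gives the bounds on the running time and the list. The total number $n_0$ of columns drawn is at most a polynomial in $p$ that does not depend on $n$.

\medskip\noindent\emph{Whitening.}
Let $\Sigma=AA^T+EE^T/n$, which we may assume is nonzero. Write $\Sigma=LL^T$ with $L$ of full column rank. Then $A=LA_0$ and $E=LE_0$, where $A_0A_0^T+E_0E_0^T/n=I$. Put $Y_0=A_0X+E_0$ and $\hat\Sigma=Y_0Y_0^T/n$. Assumption \ref{ass:X} gives
\[
\E\|XX^T/n-I\|_F^2\le\frac{p^2}{\delta n},\qquad \E\|E_0X^T/n\|_F^2\le\frac{p^2}n .
\]
Outside an event of probability $2p^2/(\delta\sqrt n)$, both norms are at most $n^{-1/4}$. Then
\begin{equation}\label{white}
\|\hat\Sigma-I\|_F\le3n^{-1/4},\qquad\|Y_0X^T/n-A_0\|_F\le2n^{-1/4}.
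\end{equation}

On this event, $\bar Y=O\hat\Sigma^{-1/2}Y_0$ for an orthogonal matrix $O$. So $\tilde Y=HY_0$, where $H=GO\hat\Sigma^{-1/2}$. Given $X$, the rows of $H$ are independent $N(0,\hat\Sigma^{-1}/d)$ vectors. By Pinsker's inequality, this conditional law is within total variation distance $O(\sqrt d\,n^{-1/4})$ of the law of a matrix $G_0$ with independent $N(0,1/d)$ entries. We may therefore construct $G_0$, independent of $X$, that equals $H$ except with that probability.

By Lemma \ref{lem:gauss}(ii), all singular values of $G$ and of $G_0$ lie in $[1/2,3/2]$, except with probability $4e^{-4p}$.

\medskip\noindent\emph{Reduction to independent samples.}
Condition on such a $G_0$. The $n_0$ drawn column indices are distinct except with probability $n_0^2/n$. Up to this error, the drawn columns of $G_0Y_0$ are independent copies of
\[
y=G_0\big(A_0\chi+(E_0)_{\cdot\iota}\big),
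\]
where $\chi$ is distributed as a column of $X$, and $\iota$ is an independent uniform index. We have $\E\, yy^T=G_0G_0^T\preceq4I$. Let $b_i$ be the $i$th column of $G_0A_0$. Then $\|b_i\|_2\le2$, and $y-\chi_ib_i$ is independent of $\chi_i$.

\medskip\noindent\emph{Deflation.}
Fix $i$ and a node $V$, and let $b'=(I-P_V)b_i$. If $\|b'\|_2\ge\eta/8$, then $(I-P_V)y$ satisfies \eqref{single} with $\rho a=b'$. By Theorem \ref{thm:weak}, with probability at least $1-\beta$ some listed $v$ has $|v^Tb'|\ge k^{-8}\|b'\|_2$. For this $v$,
\[
\operatorname{dist}\big(b_i,V+\operatorname{span}(v)\big)^2\le\|b'-(v^Tb')v\|_2^2\le(1-k^{-16})\|b'\|_2^2 .
\]
We follow such children from the root. Since $4(1-k^{-16})^D\le(\eta/8)^2$, we reach a node within $\eta/8$ of $b_i$. Some point $\hat b$ of its net then satisfies $\|\hat b-b_i\|_2\le\eta/4$. This holds for all $i$ except with probability $rD\beta\le1/(4p)$.

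\medskip\noindent\emph{The output.}
The matrices $\tilde Y$ and $Y$ have the same row space, so $\Pi=\tilde Y^+\tilde Y$. Also $\|\tilde Y^+\|_{\op}\le2/\sqrt n$. By \eqref{white}, $\|\tilde Yx_i/n-b_i\|_2\le4n^{-1/4}$. Hence
\[
\|\hat x-\Pi x_i\|_2=n\big\|\tilde Y^+(\hat b-\tilde Yx_i/n)\big\|_2\le(\eta/2+8n^{-1/4})\sqrt n .
\]
Next, because $Y\Pi=Y$,
\[
\hat a-a_i=Y(\hat x-\Pi x_i)/n+L\big(Y_0x_i/n-(A_0)_{\cdot i}\big).
\]
We have $YY^T/n=L\hat\Sigma L^T$ and $\hat\Sigma\succeq I/4$, so $\|L\|_{\op}\le2\|Y\|_{\op}/\sqrt n$. Therefore
\[
\|\hat a-a_i\|_2\le(\eta/2+12n^{-1/4})\,\|Y\|_{\op}/\sqrt n .
\]
For $n\ge p^C$ with $C$ large enough, these bounds imply \eqref{goal}, and the failure probabilities sum to at most $1/p$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:unique}}

\begin{proof}
Let $\chi$ be a column of $X$. Define the seminorms
\[
N(q)=\Big(\frac\theta{3n}\Big)^{1/4}\|Y^Tq\|_4,\qquad N_0(q)=\Big(\frac\theta3\Big)^{1/4}\|q^TA\chi\|_{L^4}.
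\]
As in \cite{JBZ}, expanding the fourth moment gives
\[
N_0(q)^4=(1-\theta)\|A^Tq\|_4^4+\theta\|A^Tq\|_2^4 .
\]
So $N_0(q)\le\|q\|_2$ and $N_0(a_i)=1$.

By Chebyshev's inequality, with probability at least $1-1/(2p)$ the empirical fourth moment tensor of $X$ is within $3\nu^4/\theta$ of its mean in Frobenius norm. Together with \eqref{l4}, this gives $|N-N_0|\le2\nu$ on the unit sphere. In particular, $\|Y\|_{\op}/\sqrt n\le2(3/\theta)^{1/4}$.

Run Algorithm 1 with $\eta=\nu(\theta/3)^{1/4}/4$ and normalize the nonzero vectors $\hat a$. Each $a_i$ is then within $\nu$ of some candidate. Keep the candidates $q$ with $N(q)\ge1-3\nu$. These include every candidate within $\nu$ of a column.

Conversely, a kept candidate has $N_0(q)^4\ge1-20\nu$. Hence
\[
\|A^Tq\|_\infty^2\ge\|A^Tq\|_4^4\ge1-40\nu,
\]
and $q$ is within $\sqrt{80\nu}\le9\sqrt\nu$ of some $\pm a_i$. Up to sign, two kept candidates are at distance less than $0.6$ if they belong to the same column, and more than $0.8$ otherwise. We output one candidate from each group.
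\end{proof}

\section{Auxiliary lemmas}

Cram\'er's theorem \cite{Cramer} states that if the sum of two independent real random variables is Gaussian, then both are Gaussian. We need a stable version for mixtures.

\begin{lemma}\label{lem:cramer}
Let $\cF$ be the set of laws of pairs $(\rho x+w,c')$, where $\rho\in[\rho_0,2]$, the variable $x$ is $\delta$-non-Gaussian with $\E x^2\le1$, and $(w,c')$ is independent of $x$. Let $\cN$ be the set of laws of pairs $(\sqrt c\,g,c)$, where $c\ge0$, $\E c\le4$, and $g\sim N(0,1)$ is independent of $c$. Then $\delta_0:=d_P(\cF,\cN)>0$.
\end{lemma}

\begin{proof}
The set $\cN$ is tight and closed. If $\delta_0=0$, then a sequence of laws of $(\rho_lx_l+w_l,c_l')$ in $\cF$ converges to a member of $\cN$. The variables $x_l$ are tight, and hence so are the $w_l$. Pass to a subsequence along which $\rho_l\to\rho\ge\rho_0$ and $(x_l,w_l,c'_l)$ converges in law to $(x,w,c)$.

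The limit $x$ is $\delta$-non-Gaussian and independent of $(w,c)$. For almost every value of $c$, the variables $\rho x$ and $w$ are conditionally independent, their sum is $N(0,c)$, and $x$ has its unconditional law. Cram\'er's theorem makes $x$ Gaussian, a contradiction.
\end{proof}

\begin{lemma}\label{lem:dense}
Let each of $V_1,V_2,\dots$ satisfy $\E e^{\lambda|V_i|}<\infty$ for some $\lambda>0$, and let $f\in L^2$. If $\E f\psi=0$ for every polynomial $\psi$ in finitely many $V_i$, then $\E[f\mid V_1,V_2,\dots]=0$.
\end{lemma}

\begin{proof}
Let $V=(V_1,\dots,V_l)$. The function $\zeta\mapsto\E fe^{\mathrm i\zeta^TV}$ is real analytic on $\R^l$, and its Taylor series at zero vanishes. It is therefore zero, and uniqueness of Fourier transforms gives $\E[f\mid V]=0$. Now let $l\to\infty$ and use martingale convergence.
\end{proof}

\begin{lemma}\label{lem:gauss}
\emph{(i)} \cite[Theorem 4.1]{Tropp} Let $M_l$ be symmetric $d\times d$ matrices with $\sum_lM_l^2\preceq\sigma^2I$, and let $g_l$ be independent standard Gaussian variables. Then, for $u\ge0$,
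\[
\P\Big(\Big\|\sum_lg_lM_l\Big\|_{\op}\ge u\Big)\le2d\,e^{-u^2/(2\sigma^2)} .
\]
\emph{(ii)} \cite[Corollary 5.35]{Ver} With probability at least $1-2e^{-u^2/2}$, all singular values of a $d\times m$ matrix with independent $N(0,1)$ entries, $m\le d$, lie within $\sqrt m+u$ of $\sqrt d$.
\end{lemma}

\end{document}
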